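# On the Time Optimality of a Minimal Time Function in Hausdorff Topological Vector Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a closed convex set $\Omega$ containing the origin of a Hausdorff topological vector space $E$, the minimal time function $T_{S,\Omega}$ is commonly identified with the least time in which an absolutely continuous solution of $\dot x\in\Omega$ reaches the target $S$. We ask whether this identification survives without local convexity. When $\Omega$ is compact and $E$ is an F-space, we prove that the optimal time equals $T_{S+E_0,\Omega}$, where $E_0$ is the largest subspace of $E$ with trivial dual. For compact $\Omega$, the identification holds in every Hausdorff topological vector space with $E_0=\{0\}$. It fails for a bounded $\Omega$ in the Hardy space $H^p$, $0<p<1$. In the Nakano space $\ell(p_n)$ with $0<p_1\le p_2\le\dots\le1$, it holds for all $\Omega$ and $S$ if and only if an explicit series diverges. In particular, the mean value theorem for closed convex sets is valid in some F-spaces that are not locally convex.

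*Keywords:* Minimal time function, differential inclusion, mean value theorem, non-locally convex space, Nakano space

*2020 Mathematics Subject Classification:* 49J52, 46A16, 34G25, 46G05

## 1. Introduction

Consider a real Hausdorff topological vector space $E$, a nonempty target $S\subset E$, and a closed convex set $\Omega\subset E$ with $0\in\Omega$, called the *dynamics*. Their minimal time function is

$$T_{S,\Omega}(x):=\inf\{t>0: S\cap(x+t\Omega)\neq\emptyset\}.\tag{1}$$

Its subdifferentials have been studied in Hilbert and Banach spaces [7, 12], and by Bounkhel [6] in Hausdorff topological vector spaces. Formula (1) allows only motion along straight lines. The optimal time of the underlying control problem is

$$\tau_{S,\Omega}(x):=\inf\{t>0:\ \text{some solution of }\dot y\in\Omega\text{ a.e. has } y(0)=x,\ y(t)\in S\},\tag{2}$$

where solutions are absolutely continuous. The introduction of [6] motivates (1) by identifying it with (2), although the proofs there do not use this identification. We ask when it is correct. Call $\Omega$ *exact* if $\tau_{S,\Omega}=T_{S,\Omega}$ for every nonempty closed set $S$. Three particular cases show what is involved.

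1. If $E$ is locally convex, every dynamics is exact, by the Hahn–Banach theorem.
2. The dynamics $\{0\}$ is exact when solutions of $\dot y=0$ are constant. This fails in $L^p$, $0<p<1$ (Rolewicz [15]), and in every nonzero F-space with trivial dual (Kalton [10]).
3. A closed subspace is exact when no solution can leave it while its velocity stays in it.

In general, exactness is the mean value theorem in the form "$\dot y\in\Omega$ implies $y(1)-y(0)\in\Omega$".

Section 3 answers the question for compact dynamics in F-spaces. We prove that

$$\tau_{S,\Omega}=T_{S+E_0,\Omega},$$

where $E_0$ is the largest subspace of $E$ with trivial dual. Thus Kalton's curves with zero derivative account for all the time that can be saved. The closest earlier result is [10], which gives the case $\Omega=\{0\}$. Section 4 shows that compactness cannot be weakened to boundedness, even when the dual separates points.

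Section 5 treats arbitrary dynamics in the Nakano spaces $\ell(p_n)$ with $0<p_1\le p_2\le\dots\le1$. All dynamics in such a space are exact if and only if

$$\Sigma:=\sum_{n\ge2}\frac{1+(1-p_n)\log n}{n^{2-p_n}\log n}=\infty.\tag{3}$$

This condition is strictly weaker than local convexity. By contrast, local convexity is characterized among F-spaces by the Hahn–Banach extension property [9]. Among quasi-Banach spaces it is characterized by the mean value *inequality* for the quasi-norm (see [1, 2]) and by the fundamental theorem of calculus [3]. For recent work on differentiation of curves in these spaces, see [4]. We do not obtain a description of all F-spaces in which every bounded dynamics, or every dynamics, is exact.

## 2. Notations and Preliminaries

All spaces are real, and $E^*$ is the topological dual of $E$. An *F-space* is a complete metrizable topological vector space. The gauge of a set $V$ is $\rho_V(u):=\inf\{t>0:u\in tV\}$. For a curve $x:[0,t]\to E$ and $a\ne b$, put

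$$Q_x(a,b):=\frac{x(b)-x(a)}{b-a}.$$

- The curve $x$ is *absolutely continuous* if for every balanced neighborhood $V$ of $0$ there is $\delta>0$ such that $\sum_i\rho_V(x(b_i)-x(a_i))\le1$ for every finite family of nonoverlapping intervals $[a_i,b_i]$ of total length at most $\delta$.
- It is a *trajectory* of $\Omega$ if it is absolutely continuous and $\dot x$ exists and belongs to $\Omega$ almost everywhere. These are the solutions meant in (2).
- It is of *class $C^1$* if $Q_x$ extends continuously to $[0,t]^2$. In that case $Q_x$ has bounded range, so $x$ is absolutely continuous.

Our positive results concern all trajectories, while the trajectories we construct are of class $C^1$. The theorems therefore remain true for any intermediate notion of solution.

Define the reachable set

$$R_\Omega:=\{x(1)-x(0):\ x\text{ is a trajectory of }\Omega\text{ on }[0,1]\}\supset\Omega.$$

The rescaling $x\mapsto tx(\cdot/t)$ shows that the displacements possible in time $t$ form the set $tR_\Omega$. Hence

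$$\tau_{S,\Omega}=T_{S,R_\Omega}\le T_{S,\Omega}.\tag{4}$$

**Lemma 2.1.** *A dynamics $\Omega$ is exact if and only if $R_\Omega=\Omega$. This holds whenever $\Omega$ is weakly closed.*

*Proof.* If $R_\Omega=\Omega$, use (4). If $z\in R_\Omega\setminus\Omega$, then $\tau_{\{z\},\Omega}(0)\le1<\rho_\Omega(z)=T_{\{z\},\Omega}(0)$.

For $x^*\in E^*$ and a trajectory $x$, the real function $x^*\circ x$ is absolutely continuous. So $\langle x^*,x(1)-x(0)\rangle\le\sup_\Omega x^*$, and the last assertion follows by separation. □

The closure of the sum of all subspaces of $E$ with trivial dual again has trivial dual. We denote it by $E_0$. Kalton [11] calls it the *core* of $E$; it is unrelated to the algebraic interior. We shall use the following two known results.

**Theorem 2.2 (Kalton [10]).** *Let $F$ be an F-space with $F^*=\{0\}$ and let $z\in F$. There is a curve $g:[0,1]\to F$ with $g(0)=0$, $g(1)=z$, and $Q_g(a,b)\to0$ uniformly as $|b-a|\to0$.*

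**Lemma 2.3 (Richter [14]).** *Let $g_1,\dots,g_k$ be integrable real functions on a probability space $(A,\nu)$. There is a probability measure $\mu$, carried by at most $k+1$ points of $A$, such that $\int g_j\,d\mu=\int g_j\,d\nu$ for all $j$.*

## 3. The Compact case

Let $\Omega$ be a compact dynamics and let $x$ be a trajectory on $[0,1]$. Riemann sums of $\dot x$ need not converge, and continuous functionals need not separate points from $\Omega$. We use compactness to define a generalized integral of $\dot x$, and then study its discrepancy from $x$.

Fix a set $A\subset(0,1)$ of full measure on which $\dot x$ exists and lies in $\Omega$. Let $\mathcal F$ be the linear span of the functions $1_{[a,b)}$, $0\le a<b\le1$. Let $\mathcal P$ be the set of its nonnegative members with integral one. Define a linear map $X:\mathcal F\to E$ by

$$X(1_{[a,b)}):=x(b)-x(a).$$

For each finite set $\alpha$ of Lebesgue integrable functions $A\to\mathbb R$, Lemma 2.3 gives a finitely supported probability measure $\mu_\alpha$ on $A$ with $\int g\,d\mu_\alpha=\int g\,dt$ for all $g\in\alpha$. Fix an ultrafilter $\mathcal U$ on these indices that contains every set $\{\alpha:\alpha\supset\alpha_0\}$.

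If $f\in\mathcal P$ and $f\in\alpha$, the finite sum $\int f\dot x\,d\mu_\alpha$ is a convex combination of points of $\Omega$. By compactness,

$$Y(f):=\lim_{\mathcal U}\int f\dot x\,d\mu_\alpha$$

exists and belongs to $\Omega$. Since $\mathcal P$ spans $\mathcal F$ and $E$ is Hausdorff, the same formula defines a linear map $Y:\mathcal F\to E$. Put $W:=X-Y$.

**Lemma 3.1.** *The subspace $L:=W(\mathcal F)$ has trivial dual.*

*Proof.* Let $\ell\in L^*$. Choose a balanced neighborhood $V$ of $0$ in $E$ such that $|\ell|\le1$ on $(V+V)\cap L$. Then

$$|\ell(u_1+u_2)|\le\max\{\rho_V(u_1),\rho_V(u_2)\}\quad\text{whenever }u_1,u_2\in E,\ u_1+u_2\in L.\tag{5}$$

*Step 1.* Take $c>0$ with $\Omega\subset cV$, and put $\gamma(t):=\ell(W(1_{[0,t)}))$. Since $Y(1_{[a,b)})\in(b-a)\Omega$, inequality (5) gives

$$|\gamma(b)-\gamma(a)|\le\rho_V(x(b)-x(a))+c(b-a).$$

Thus $\gamma$ is absolutely continuous. Let $B$ be the set of points of $A$ where $\gamma$ is differentiable. Put $g:=\gamma'$ on $B$ and $g:=0$ elsewhere. Then

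$$\ell(W(f))=\int fg\,dt\qquad(f\in\mathcal F).\tag{6}$$

*Step 2.* We claim that for every $f\in\mathcal P$, every open neighborhood $H$ of $0$, and every $\eta>0$, there is $\tilde f\in\mathcal P$ with

$$X(\tilde f)-Y(f)\in H,\qquad\Big|\int\tilde fg\,dt-\int fg\,dt\Big|<\eta.\tag{7}$$

Choose $\alpha$ containing $f$, $fg$ and $1_{A\setminus B}$ such that $\int f\dot x\,d\mu_\alpha\in Y(f)+H$. Then $f\mu_\alpha=\sum_i\lambda_i\delta_{t_i}$ is a probability measure carried by $B$, and $\sum_i\lambda_ig(t_i)=\int fg\,dt$. For small $h>0$, the function

$$f^h:=h^{-1}\sum_i\lambda_i1_{[t_i,t_i+h)}$$

belongs to $\mathcal P$. Both $x$ and $\gamma$ are differentiable at the finitely many points $t_i$. Therefore, as $h\downarrow0$,

$$X(f^h)\to\sum_i\lambda_i\dot x(t_i)\in Y(f)+H,\qquad\int f^hg\,dt\to\int fg\,dt.$$

This proves the claim.

*Step 3.* We now telescope, as in the mean ergodic theorem. Fix $f_0\in\mathcal P$, and take $c_0\ge1$ with $X(f_0)-\Omega\subset c_0V$. Given $n\ge1$, choose an open neighborhood $H$ of $0$ whose $n$-fold sum lies in $V$. Starting from $f_0$, apply (7) successively with $\eta=n^{-2}$ to obtain $f_1,\dots,f_n\in\mathcal P$. Then

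$$\sum_{k=0}^nW(f_k)=\big[X(f_0)-Y(f_n)\big]+\sum_{k=1}^n\big[X(f_k)-Y(f_{k-1})\big]\in c_0V+V.$$

By (5) and (6), $\big|\sum_{k=0}^n\int f_kg\,dt\big|\le c_0$. Each term with $k\ge1$ differs from $\int f_0g\,dt$ by at most $1/n$. Hence

$$(n+1)\,|\ell(W(f_0))|\le c_0+1.$$

As $c_0$ does not depend on $n$, we get $\ell(W(f_0))=0$. Since $\mathcal P$ spans $\mathcal F$, it follows that $\ell=0$. □

The next theorem extends Kalton's result from the dynamics $\{0\}$ to all compact dynamics.

**Theorem 3.2.** *Let $E$ be a Hausdorff topological vector space, let $\Omega$ be a compact convex set with $0\in\Omega$, and let $S\subset E$ be nonempty.*

(1) *We have $R_\Omega\subset\Omega+E_0$ and $T_{S+E_0,\Omega}\le\tau_{S,\Omega}\le T_{S,\Omega}$. In particular, $\Omega$ is exact if $E_0=\{0\}$.*

(2) *If $E$ is an F-space, then*
$$R_\Omega=\Omega+E_0\qquad\text{and}\qquad\tau_{S,\Omega}=T_{S+E_0,\Omega}.$$

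*Proof.* (1) Lemma 3.1 gives $L\subset E_0$. So every trajectory satisfies

$$x(1)-x(0)=Y(1_{[0,1)})+W(1_{[0,1)})\in\Omega+E_0.$$

Since $E_0$ is a subspace, $T_{S,\Omega+E_0}=T_{S+E_0,\Omega}$. Now use (4).

(2) The closed subspace $E_0$ is an F-space with trivial dual. Given $v\in\Omega$ and $z\in E_0$, take the curve $g$ of Theorem 2.2. Then $t\mapsto tv+g(t)$ is a $C^1$ curve from $0$ to $v+z$ with constant derivative $v$. Thus $\Omega+E_0\subset R_\Omega$, and (4) gives the formula. □

**Corollary 3.3.** *For an F-space $E$, the following are equivalent: every compact dynamics is exact; some compact dynamics is exact; $E_0=\{0\}$.*

*Proof.* If $E_0\neq\{0\}$, then $\Omega+E_0$ contains a line and cannot equal a compact set $\Omega$. The rest follows from Theorem 3.2 and Lemma 2.1. □

**Remark 3.4.** Ribe's quasi-Banach space [13] contains a line on which all continuous functionals vanish, and the quotient by this line is isomorphic to $\ell^1$. No nonempty bounded subset of this space is weakly closed, so the separation argument of Lemma 2.1 applies to no bounded dynamics. However, $E_0$ is contained in the line and is therefore zero. By Theorem 3.2, every compact dynamics in Ribe's space is exact.

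## 4. The Bounded case

Many results of [6] concern bounded dynamics. We show that Theorem 3.2 does not extend to them.

Let $H^p$ be the Hardy space of the unit disc $\mathbb D$, regarded as a real space, and let $f^*$ denote the boundary function of $f$. Point evaluations are continuous on $H^p$, so its dual separates points and $E_0=\{0\}$.

We use Smirnov's estimate (see [8]). If $f$ is holomorphic in $\mathbb D$ with $\operatorname{Re}f\ge0$, and $0<r<1$, then $f\in H^r$ and

$$\|f\|_r^r\le\frac{|f(0)|^r}{\cos(\pi r/2)}.\tag{8}$$

The example rests on a classical phenomenon, studied in depth by Aleksandrov [5]: Herglotz kernels have imaginary boundary values, while their average does not.

**Theorem 4.1.** *Let $0<p<1$, let $S=\{1\}\subset H^p$, and let*

$$\Omega:=\{f\in H^p:\ \operatorname{Re}f\ge0\text{ in }\mathbb D,\ f(0)\in[0,1],\ \operatorname{Re}f^*=0\text{ a.e.}\}.$$

*Then $\Omega$ is a bounded dynamics, $T_{S,\Omega}(0)=+\infty$, and $\tau_{S,\Omega}(0)=1$. The optimal time is attained by a $C^1$ trajectory.*

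*Proof.* The set $\Omega$ is convex, contains $0$, and is bounded by (8). It is closed because convergence in $H^p$ implies pointwise convergence in $\mathbb D$ and convergence in measure on the circle. No multiple of $\Omega$ contains the constant $1$, so $T_{S,\Omega}(0)=+\infty$. The functional $f\mapsto\operatorname{Re}f(0)$ is at most $1$ on $\Omega$, so $\tau_{S,\Omega}(0)\ge1$.

For $\zeta\in\mathbb D$, put

$$k_s(\zeta):=\frac{e^{2\pi is}+\zeta}{e^{2\pi is}-\zeta},\qquad x(t)(\zeta):=\int_0^tk_s(\zeta)\,ds.$$

Then $k_s\in\Omega$, $x(0)=0$ and $x(1)=1$. Each $Q_x(a,b)$ has positive real part and takes the value $1$ at the origin. By (8), these quotients are bounded in $H^r$ for every $r<1$. In particular $x$ is continuous, so $Q_x$ is continuous off the diagonal.

Let $(a_j,b_j)\to(t,t)$ with $a_j\ne b_j$. The boundary values of $Q_x(a_j,b_j)$ converge to $k_t^*$ at every point of the circle except $e^{2\pi it}$. They are bounded in $L^r$ for some $r\in(p,1)$, so Vitali's theorem gives convergence in $L^p$.

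Thus $Q_x$ has a limit at every point of the diagonal, and therefore extends continuously to the square. So $x$ is of class $C^1$, with $\dot x(t)=k_t\in\Omega$. □

## 5. Arbitrary dynamics in Nakano sequence spaces

In this section $0<p_1\le p_2\le\dots\le1$ and $\varepsilon_n:=1-p_n$. The Nakano space $E=\ell(p_n)$ (see [16]) consists of the real sequences $y$ with

$$\|y\|:=\sum_n|y_n|^{p_n}<\infty.$$

It is an F-space for the metric $\|y-y'\|$. Note that $\|\lambda y\|\le\max\{1,|\lambda|\}\|y\|$. We write $e_n$ for the unit vectors, and set

$$m(s):=\lceil e^s\rceil,\qquad\varphi(s,\varepsilon):=s^{-1}(1+s\varepsilon)e^{-s\varepsilon}\qquad(s>0,\ \varepsilon\ge0).$$

The function $\varphi$ is nonincreasing in each variable, and the series in (3) is $\Sigma=\sum_{n\ge2}n^{-1}\varphi(\log n,\varepsilon_n)$. We need two scalar lemmas.

**Lemma 5.1.** *Let $(\beta_n)$ be a nonnegative summable sequence, let $c>0$, and let $G\subset[1,\infty)$ be measurable. If*

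$$\sum_{n\ge m(s)}e^{s\varepsilon_n}\beta_n\ge5c\qquad\text{for all }s\in G,$$

*then $\int_G\varphi(s,\varepsilon_{m(s)})\,ds<\infty$.*

*Proof.* Put $B_n:=\sum_{k\ge n}\beta_k$. Define a nondecreasing function $\eta$ on $(0,B_1]$ by $\eta(b):=\varepsilon_n$ for $B_{n+1}<b\le B_n$. Let

$$F(s,b):=\int_0^be^{s\eta(b')}\,db',\qquad J(s):=\int_0^{B_1}\partial_sF(s,b)\,1_{\{F(s,b)\le5c\}}\,db.$$

For fixed $b$, the function $F(\cdot,b)$ is smooth, nonnegative and nondecreasing. Integrating first in $s$, we get

$$\int_0^\infty J(s)\,ds\le5cB_1.\tag{9}$$

Fix $s\in G$ so large that $B_{m(s)}\le c/e$, and put $\bar a:=s\varepsilon_{m(s)}$. The hypothesis says that $F(s,B_{m(s)})\ge5c$. Make the increasing bi-Lipschitz change of variable $\xi=F(s,b)$, and put $a(\xi):=s\eta(b)$. On $(0,5c]$, the function $a$ is nondecreasing and $0\le a\le\bar a$. Moreover,

$$db=e^{-a(\xi)}\,d\xi,\qquad\partial_sF(s,b)=s^{-1}\int_0^\xi a(\xi')\,d\xi'.$$

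Consequently

$$sJ(s)=\iint_{0<\xi'<\xi<5c}a(\xi')e^{-a(\xi)}\,d\xi'\,d\xi.$$

From $ce^{-a(c)}\le\int_0^ce^{-a(\xi)}d\xi\le B_{m(s)}\le c/e$ we obtain $a(c)\ge1$. Put $a_*:=a(3c)$. The integrand is at least $e^{-a_*}$ for $(\xi',\xi)\in(c,2c)\times(2c,3c)$. It is at least $a_*e^{-\bar a}$ on $(3c,4c)\times(4c,5c)$. Since $e^{-a_*}\ge(1+\bar a-a_*)e^{-\bar a}$, it follows that

$$sJ(s)\ge c^2(1+\bar a)e^{-\bar a}.$$

Thus $J(s)\ge c^2\varphi(s,\varepsilon_{m(s)})$ for all large $s\in G$. As $\varphi\le1$ for $s\ge1$, the conclusion follows from (9). □

**Lemma 5.2.** *For $0<q\le1$ and $a,b\in\mathbb R$,*

$$|a|^q\le\tfrac12\big(|a+b|^q+|a-b|^q\big)+(1-q)|b|^q.$$

*Proof.* We may assume $a=1$ and $b\ge0$. As a function of $b$, the right side is concave on $[0,1]$ and nondecreasing on $[1,\infty)$. It equals $1$ at $b=0$, and equals $2^{q-1}+1-q\ge1$ at $b=1$. □

We can now give the criterion. Its first part uses quadrature formulas with few nodes. Its second part uses dyadic martingales, which also underlie Kalton's construction in [10].

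**Theorem 5.3.** *Let $E=\ell(p_n)$ with $0<p_1\le p_2\le\dots\le1$, and let $\Sigma$ be the series in (3).*

(1) *If $\Sigma=\infty$, then every closed convex set $\Omega\subset E$ with $0\in\Omega$ is exact.*

(2) *If $\Sigma<\infty$, there are a closed subspace $N$ with $e_1\notin N$ and a $C^1$ curve from $0$ to $e_1$ whose derivative lies in $N$ everywhere. Consequently*
$$T_{\{e_1\},N}(0)=+\infty,\qquad\tau_{\{e_1\},N}(0)=0.$$

*Proof.* (1) Suppose that $x$ is a trajectory of $\Omega$ on $[0,1]$ with $z:=x(1)-x(0)\notin\Omega$. We show that $\Sigma<\infty$.

*Normalization.* Let $V:=\{y:\|y\|\le1\}$. Let $A$ be a set of full measure on which $\dot x$ exists and lies in $\Omega$. For $j\ge1$, let $g_j$ be the step function equal to $Q_x(\frac ij,\frac{i+1}j)$ on $[\frac ij,\frac{i+1}j)$. Then $g_j\to\dot x$ almost everywhere. By absolute continuity, the numbers

$$\int\rho_V(g_j)\,dt=\sum_i\rho_V\big(x(\tfrac{i+1}j)-x(\tfrac ij)\big)$$

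are bounded. Since $\rho_V$ is lower semicontinuous, Fatou's lemma shows that the measurable function $r:=1+\rho_V(\dot x)$ is integrable. Put

$$\kappa:=\int r\,dt,\qquad d\nu:=\frac r\kappa\,dt,\qquad u:=\frac\kappa r\,\dot x,\qquad\beta_n:=\int|u_n|^{p_n}\,d\nu.$$

Then $\nu$ is a probability measure on $A$, $\|u\|\le\kappa$, and $\sum_n\beta_n\le\kappa$. We have $\int(\kappa/r)\,d\nu=1$. Also $\int u_n\,d\nu=z_n$, because each coordinate of $x$ is absolutely continuous.

*Quadrature.* Fix $s\ge1$, and put $m:=m(s)$ and $M:=e^{s+2\sqrt s}$. Apply Lemma 2.3 to the $m+1$ functions

$$u_1,\dots,u_{m-1},\qquad\kappa/r,\qquad\sum_{n\ge m}M^{\varepsilon_n}|u_n|^{p_n}.$$

We obtain at most $m+2$ nodes $t_i\in A$ with weights $\lambda_i$. The vector

$$w:=\sum_i\lambda_iu(t_i)=\sum_i\frac{\lambda_i\kappa}{r(t_i)}\,\dot x(t_i)$$

is a convex combination of points of $\Omega$, and $w_n=z_n$ for $n<m$.

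For $n\ge m$ and $0\le\lambda\le1$, considering the cases $\lambda\ge1/M$ and $\lambda<1/M$ gives

$$\lambda^{p_n}\le M^{\varepsilon_n}\lambda+M^{-p_m}.$$

Since $|w_n|^{p_n}\le\sum_i\lambda_i^{p_n}|u_n(t_i)|^{p_n}$, we deduce

$$\operatorname{dist}(z,\Omega)\le\sum_{n\ge m}|z_n|^{p_n}+\sum_{n\ge m}M^{\varepsilon_n}\beta_n+(m+2)\kappa M^{-p_m}.\tag{10}$$

*Conclusion.* Let $G:=\{s\ge1:\varepsilon_{m(s)}\le s^{-1/2}\}$. For $s\in G$ and $n\ge m$,

$$M^{\varepsilon_n}\le e^2e^{s\varepsilon_n},\qquad M^{-p_m}\le e^{2-s-\sqrt s}.$$

So the first and third terms on the right of (10) are arbitrarily small for large $s\in G$. The left side is a positive constant. Hence Lemma 5.1 applies to $G\cap[s_0,\infty)$ for suitable $c$ and $s_0$.

For $s\ge1$ outside $G$, we have $\varphi(s,\varepsilon_{m(s)})\le\varphi(s,s^{-1/2})\le2e^{-\sqrt s}$. Therefore

$$\int_1^\infty\varphi(s,\varepsilon_{m(s)})\,ds<\infty.$$

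The interval $(\log(n-1),\log n]$ has length at least $1/n$, and on it the integrand is at least $\varphi(\log n,\varepsilon_n)$. Thus $\Sigma<\infty$, which proves (1) by Lemma 2.1.

(2) *The subspace.* Put $q_l:=p_{2^{l+1}}$ for $l\ge-1$, and $\omega_l:=2^{-l(1-q_l)}$ for $l\ge0$. If $2^{l+1}\le n<2^{l+2}$, the monotonicity of $\varphi$ gives

$$\varphi(\log n,\varepsilon_n)\ge\frac14\Big(1-q_l+\frac1{l+2}\Big)\omega_l.$$

The sum of $1/n$ over this range is at least $1/2$. So $\Sigma<\infty$ implies

$$\sum_l(1-q_l)\omega_l<\infty\qquad\text{and}\qquad\liminf_l\omega_l=0.\tag{11}$$

Define $\delta_l\in[0,1]$ by $\delta_l^{q_l}=(1-q_l)\omega_l$, and put $\gamma_l:=\delta_l^{q_{l-1}}$. The inequality $\xi^\theta\le\xi+1-\theta$, valid for $\xi\ge0$ and $0<\theta\le1$, yields

$$\gamma_l\le(1-q_l)\omega_l+(q_l-q_{l-1})/p_1.$$

Hence $\sum_l\gamma_l<\infty$.

Let $\Lambda_l:=\{n:2^l<n\le2^{l+1}\}$. For $n\in\Lambda_l$ we have $q_{l-1}\le p_n\le q_l$. List the half-open dyadic intervals of length $2^{-l}$ in $[0,1)$ as $I_n$, $n\in\Lambda_l$. Let $h_n$ be the Haar function equal to $1$ on the left half of $I_n$, to $-1$ on its right half, and to $0$ elsewhere. For $t\in[0,1)$, put

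$$v^l(t):=\delta_l\sum_{n\in\Lambda_l}h_n(t)e_n,\qquad v(t):=e_1+\sum_{l\ge0}v^l(t).$$

The series converges uniformly because $\|v^l(t)\|\le\gamma_l$. Let $N$ be the closed linear span of the range of $v$.

*The point $e_1$ is not in $N$.* Let $\mu$ be a finitely supported signed measure on $[0,1)$ of total mass $1$, and put $u:=\int v\,d\mu$. We prove that

$$\|u-e_1\|\ge p_1.\tag{12}$$

We may assume $\|u-e_1\|\le1$, so that $|u_n|^{q_l}\le|u_n|^{p_n}$ for $n\in\Lambda_l$.

Let $f_l$ be the function equal to $2^l\mu(I_n)$ on $I_n$, $n\in\Lambda_l$. Then $f_0=1$, and $f_{l+1}=f_l\pm2^l\int h_n\,d\mu$ on the two halves of $I_n$. Also $u_n=\delta_l\int h_n\,d\mu$. Lemma 5.2 and the choice of $\delta_l$ give

$$\int|f_l|^{q_l}\,dt\le\int|f_{l+1}|^{q_l}\,dt+\sum_{n\in\Lambda_l}|u_n|^{q_l}.$$

Put $\Psi_l:=q_l^{-1}\int(|f_l|^{q_l}-1)\,dt$. For each $\xi\ge0$, the function $q\mapsto(\xi^q-1)/q$ is nondecreasing on $(0,1]$. Hence

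$$\Psi_l\le\Psi_{l+1}+p_1^{-1}\sum_{n\in\Lambda_l}|u_n|^{p_n}.\tag{13}$$

Since $\mu$ has finite support, $\int|f_l|^{q_l}\,dt\le C_\mu\omega_l$ with $C_\mu$ independent of $l$. By (11), $\liminf_l\Psi_l\le-1$. As $\Psi_0=0$, summing (13) proves (12).

If $e_1$ were in $N$, there would be finitely supported signed measures $\mu_j$ with $\int v\,d\mu_j\to e_1$. The first coordinate shows that their total masses tend to $1$. Dividing by these masses would contradict (12).

*The curve.* Put $y^l(t):=\int_0^tv^l(s)\,ds$. This is a piecewise linear curve in a finite-dimensional space, and it vanishes at $0$ and $1$. Each $Q_{y^l}(a,b)$ has at most two nonzero coordinates, both of modulus at most $\delta_l$. Thus

$$\|Q_{y^l}(a,b)\|\le2\gamma_l.\tag{14}$$

The curve $te_1+\sum_ly^l(t)$ joins $0$ to $e_1$. It remains to remove its corners.

Let $D$ be the set of dyadic rationals in $(0,1)$. The function $v$ is a uniform limit of right-continuous step functions with jumps in $D$. So it has one-sided limits, which belong to $N$, and it is continuous outside $D$. Its jumps $j_d:=v(d)-v(d-)\in N$ tend to zero along any enumeration of $D$. Split $D$ into finite sets $D_0,D_1,\dots$ such that $\|j_d\|\le2^{-k}$ whenever $d\in D_k$ and $k\ge1$.

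The function $\chi(s):=\frac12|s|\max\{1-|s|,0\}^2$ is $1$-Lipschitz. Its derivative is continuous except for a jump of size $1$ at the origin. Put

$$z^k(t):=\sum_{d\in D_k}r_k\,\chi\Big(\frac{t-d}{r_k}\Big)j_d,$$

where $r_k>0$ is so small that the intervals $[d-r_k,d+r_k]$, $d\in D_k$, are disjoint and lie in $(0,1)$. At most two terms contribute to a given difference quotient, so

$$\|Q_{z^k}(a,b)\|\le2^{1-k}\qquad(k\ge1).\tag{15}$$

Define

$$x^K(t):=te_1+\sum_{k=0}^K\big(y^k(t)-z^k(t)\big),\qquad x:=\lim_Kx^K.$$

By (14) and (15), the limit exists and $Q_{x^K}\to Q_x$ uniformly off the diagonal. In particular $Q_x$ is continuous there. Moreover $x(0)=0$ and $x(1)=e_1$.

Fix $t\in[0,1]$; at an endpoint only one side is considered. As $K\to\infty$, the one-sided derivatives $\dot x^K(t\pm)$ converge to

$$v(t\pm)-\sum_k\dot z^k(t\pm)\in N.$$

The jumps cancel, so these two limits are the same vector $w(t)\in N$.

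Each $x^K$ is piecewise $C^1$ in a finite-dimensional space. So, as $(a,b)\to(t,t)$, the distance from $Q_{x^K}(a,b)$ to the segment $[\dot x^K(t-),\dot x^K(t+)]$ tends to zero. Together with the uniform convergence, this gives $Q_x(a,b)\to w(t)$. Hence $x$ is of class $C^1$, with $\dot x(t)=w(t)\in N$.

Finally, $e_1\notin N$ gives $T_{\{e_1\},N}(0)=+\infty$. For every $t>0$, the curve $x(\cdot/t)$ is a trajectory of $N$ that reaches $e_1$ at time $t$. Thus $\tau_{\{e_1\},N}(0)=0$. □

Part (2) applies in particular to $\ell^p$ for $0<p<1$. The last corollary shows that the threshold lies strictly inside the class of non-locally convex spaces.

**Corollary 5.4.** *Let $a>0$, and let $(p_n)$ be a nondecreasing sequence in $(0,1]$ with*

$$p_n=1-a\,\frac{\log\log\log n}{\log n}\qquad\text{for all large }n.$$

*Then $\ell(p_n)$ is not locally convex. All its dynamics are exact if and only if $a\le1$.*

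*Proof.* The unit vectors form a bounded set, since $\|\lambda e_n\|\le\lambda^{p_1}$ for $0\le\lambda\le1$. Their convex hull is unbounded, because

$$\Big\|\frac1n\sum_{k\le n}e_k\Big\|\ge n^{1-p_n}=(\log\log n)^a\to\infty.$$

So the space is not locally convex. For large $n$, the terms of $\Sigma$ are

$$\frac{1+a\log\log\log n}{n\log n\,(\log\log n)^a}.$$

This series diverges exactly when $a\le1$, and Theorem 5.3 applies. □

By [9], every F-space that is not locally convex has a closed subspace that is not weakly closed. For $0<a\le1$, the spaces of Corollary 5.4 therefore satisfy the mean value theorem for all closed convex sets, although the separation theorem used in its usual proof fails in them.
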